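# A Current Law for Effective Resistance in Directed Graphs, with Sharp Pruning and Metric Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young, Scardovi and Leonard extended effective resistance to directed graphs through a Lyapunov equation. They showed that unreachable nodes and a terminal directed path can be discarded when a resistance is computed, and that the square root of resistance is a metric. We sharpen these theorems for finite graphs with positive weights and a globally reachable node. Our main tool is a directed form of Kirchhoff's current law, in which the current is twice the probability that one random walker captures another. For almost all weights, we determine exactly which edges affect a given resistance. For every choice of weights, we determine which attachments at a root can be pruned and when all resistances across a cut node add in series. We also prove a dichotomy. If no node has two outgoing edges, resistance itself is a metric for all weights. Otherwise, no power above $1/2$ is a metric for all weights. Finally, when auxiliary nodes are allowed, the square-root metrics are exactly those of nondegenerate Euclidean simplices.

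## I. Introduction

Effective resistance is useful in undirected graphs largely because Kirchhoff's laws tie it to graph structure. Resistances add across a cut node, parts of the graph hanging from a cut node can be ignored, and resistance obeys the triangle inequality [3].

Young, Scardovi and Leonard [1] gave a definition for directed graphs that retains the link between resistance and noisy consensus. They proved three theorems about it. The resistance between two nodes depends only on the subgraph reachable from them. An edge from the only globally reachable node to a new node changes no existing resistance. The square root of resistance is a metric, although resistance itself need not be. They left open whether other structures can be pruned, and they observed that the undirected proof of the triangle inequality rests on Kirchhoff's laws.

The companion paper [2] computes resistances in directed paths, directed cycles and directed trees with unit weights. Fitch [4] showed that the resistances of any connected directed graph are those of an undirected graph with possibly negative weights. A different directed resistance, based on Kron reduction, is studied in [5], [6], and [6] also characterizes the resistance metrics of signed undirected graphs. To our knowledge, the three theorems of [1] have remained the best general pruning and metric results for the Lyapunov definition.

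Here we show that this definition does obey a current law (Theorem 1), and we use the law to strengthen all three theorems. The pruning theorem becomes the equality case of a monotonicity theorem for arbitrary attachments at a root (Theorem 2). It also becomes one case of an exact series law, which allows new structures to be pruned for suitable weights (Theorem 3). We then identify the smallest subgraph that determines a resistance, for almost all weights (Theorem 4). For the metric theorem, we remove the square root under a curvature condition (Theorem 5) and characterize the edge sets on which it can be removed for all weights (Theorem 6). We also characterize the square-root metrics that occur on subsets of nodes (Theorem 7).

Several ingredients have precedents. Recasting a Lyapunov equation in terms of a skew-symmetric matrix is classical [7], and Fitch [4] did this for directed Laplacians. Our contribution is a probabilistic solution of the resulting equation, which supplies the sign information we need. The curvature we use was introduced for undirected graphs by Devriendt and Lambiotte [8]. Our series law is analogous to the skew-symmetry conditions for product-form stationary distributions, as in [9].

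Section II fixes notation, Section III proves the current law, and Section IV derives the structural and metric results. Section V concludes.

## II. Background and Notation

A *graph* $\mathcal G$ is a finite directed graph on $N\ge2$ nodes, without loops. The weight $a_{k,j}$ is positive if $(k,j)$ is an edge and zero otherwise. We write $d_k=\sum_j a_{k,j}$ and $L=\operatorname{diag}(d_k)-[a_{k,j}]$. The standard basis vectors are $\mathbf e_k$, the all-ones vector is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

As in [1], a graph is *connected* if some node is reachable from every node. Such a node is *globally reachable*, and $\rho$ always denotes one. We write $\mathcal R(k)$ for the subgraph induced by the nodes reachable from $k$, and $\mathcal R(k,j)=\mathcal R(k)\cup\mathcal R(j)$. A subgraph *is a directed path* if it has the form $v_0\to\dots\to v_m$ with $m\geq 0$, distinct nodes and no other edges.

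Let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\overline L=QLQ^\top$. For a connected graph, all eigenvalues of $\overline L$ have positive real part. Hence

$$\overline L\Sigma+\Sigma\overline L^\top=I \tag{1}$$

has the unique solution $\Sigma=\int_0^\infty e^{-\overline Lt}e^{-\overline L^\top t}dt$, which is positive definite [1].

**Definition 1** ([1]). With $X=2Q^\top\Sigma Q$, the *effective resistance* between $k$ and $j$ is
$$r_{k,j}=(\mathbf e_k-\mathbf e_j)^\top X(\mathbf e_k-\mathbf e_j).$$

Write $R=[r_{k,j}]$. By (1), $R$ is a rational function of the weights. It remains continuous when some weights tend to zero, provided the limiting graph is connected. We also put

$$g_c(k,j)=(\mathbf e_k-\mathbf e_c)^\top X(\mathbf e_j-\mathbf e_c)=\tfrac12(r_{k,c}+r_{c,j}-r_{k,j}). \tag{2}$$

A *walker* is a continuous-time Markov chain that jumps from $u$ to $v$ at rate $a_{u,v}$. Its transition matrix is $e^{-Lt}$. Let $Y^k$ and $Y^j$ be independent walkers started at $k$ and $j$, and let $\tau$ be their first meeting time. In a connected graph they can meet from every initial pair, so $\mathbb E\tau<\infty$.

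We use a standard fact about absorbing chains [10]. For any function $h$, the system

$$(LF+FL^\top)_{k,j}=h(k,j)\quad(k\ne j),\qquad F_{k,k}=0 \tag{3}$$

has the unique solution $F_{k,j}=\mathbb E\int_0^\tau h(Y^k_t,Y^j_t)\,dt$.

## III. A Current Law for Directed Graphs

We begin by restating Definition 1 without $Q$.

**Lemma 1.** *In a connected graph,*

$$r_{k,j}=2\int_0^\infty\big\|(\mathbf e_k-\mathbf e_j)^\top e^{-Lt}\big\|_2^2\,dt. \tag{4}$$

*Moreover, with $g$ expressed through $R$ by (2), $R$ is the only symmetric matrix with zero diagonal that satisfies*

$$\sum_\ell a_{k,\ell}\,g_k(\ell,j)+\sum_\ell a_{j,\ell}\,g_j(\ell,k)=2\qquad(k\neq j). \tag{5}$$

*Proof.* Put $\mathbf b=\mathbf e_k-\mathbf e_j$. Since $QL=\overline LQ$ and $\mathbf b=Q^\top Q\mathbf b$, we have $\mathbf b^\top e^{-Lt}=(Q\mathbf b)^\top e^{-\overline Lt}Q$. This gives (4).

A symmetric form on $\mathbf 1^\perp$ is determined by its quadratic values at the vectors $\mathbf b$. By counting dimensions, $\Sigma\mapsto R$ is therefore a linear bijection from symmetric matrices onto symmetric matrices with zero diagonal. For any symmetric $\Sigma$, the left side of (5) equals
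$$\mathbf b^\top LX\mathbf b=(Q\mathbf b)^\top(\overline L\Sigma+\Sigma\overline L^\top)Q\mathbf b.$$
As $\|Q\mathbf b\|^2=2$, system (5) is equivalent to (1). ∎

Equation (5) fixes the sum of two terms. To evaluate them separately, we ask which walker causes the meeting.

**Definition 2.** For $k\ne j$, the *capture probability* $\theta_{k,j}$ is the probability that the jump at time $\tau$ is made by $Y^k$. We set $\theta_{k,k}=0$ and $\Theta=[\theta_{k,j}]$.

Simultaneous jumps have probability zero, so $\theta_{k,j}+\theta_{j,k}=1$ for $k\ne j$. Conditioning on the first jump gives
$$(d_k+d_j)\theta_{k,j}=a_{k,j}+\sum_{\ell\ne j}a_{k,\ell}\theta_{\ell,j}+\sum_{\ell\ne k}a_{j,\ell}\theta_{k,\ell}.$$
Thus $\Theta$ solves (3) with $h(k,j)=a_{k,j}$.

**Theorem 1.** *For all nodes $k,j$ of a connected graph,*

$$\sum_\ell a_{k,\ell}\,g_k(\ell,j)=2\theta_{k,j}. \tag{6}$$

*Proof.* Let $2\Phi_{k,j}$ denote the left side of (6). Then $2\Phi=\mathbf m\mathbf 1^\top-LX$, where $\mathbf m$ is the diagonal of $LX$. In particular $\Phi$ has zero diagonal, and (5) says that $\Phi+\Phi^\top=\mathbf 1\mathbf 1^\top-I$.

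Since $L\mathbf 1=\mathbf 0$, the matrix $2\Phi L^\top=-LXL^\top$ is symmetric. Therefore
$$\Phi L^\top=L\Phi^\top=L(\mathbf 1\mathbf 1^\top-I-\Phi)=-L-L\Phi .$$
So $\Phi$ solves (3) with $h(k,j)=a_{k,j}$, and uniqueness gives $\Phi=\Theta$. ∎

If $L$ is symmetric, then $\tfrac12(\mathbf 1\mathbf 1^\top-I)$ solves this system, so $\theta_{k,j}=1/2$ for $k\neq j$. In that case $g_k(\cdot,j)$ is the potential of a unit current from $j$ to the grounded node $k$, and (6) is Kirchhoff's current law at $k$. In general, (6) shows that the inequality $r_{\ell,j}\le r_{\ell,k}+r_{k,j}$ holds on weighted average over the out-neighbors $\ell$ of $k$.

Following the undirected definition in [8], we define the *curvature* of node $k$ by
$$p(k)=1-\tfrac12\sum_\ell a_{k,\ell}r_{k,\ell}.$$

**Corollary 1.** *In a connected graph, for $k\ne j$,*

$$(LR+RL^\top)_{k,j}=2p(k)+2p(j), \tag{7}$$

$$r_{k,j}=2\,\mathbb E\int_0^\tau\big(p(Y^k_t)+p(Y^j_t)\big)\,dt\le4\,\mathbb E\tau. \tag{8}$$

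*If $(k,j)$ is the only edge leaving $k$, then*

$$r_{k,j}=\frac{2(1-\theta_{j,k})}{a_{k,j}},\qquad p(k)=\theta_{j,k}. \tag{9}$$

*Proof.* By (2), equation (6) reads $(LR)_{k,j}=4\theta_{k,j}-2+2p(k)$. Adding the same equation for $(j,k)$ gives (7). Then (8) follows from (3) and $p\le1$. Finally, (9) is (6) with a single term. ∎

For undirected graphs, the analogue of (7) appears in [8, Prop. 1].

**Remark 1.** Consider the unit-weight graph $4\to3\to2\leftrightarrow1$. First-step analysis gives $\theta_{2,3}=1/6$, $\theta_{2,4}=2/9$ and $\theta_{3,4}=1/9$. So (9) gives $r_{3,4}=16/9$, the value singled out as unexpected in [1]. It falls below $2$ because the leading walker can turn back and capture the other.

## IV. Structural and Metric Properties

Sections IV-A and IV-B treat pruning at fixed weights. Section IV-C determines which edges affect a given resistance, and Section IV-D treats the triangle inequality.

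### A. Pruning at a root is exact only for directed paths

We need a grounded form of (1) and a description of the vanishing capture probabilities.

**Lemma 2.** *Fix a node $c$ of a connected graph, and index vectors and matrices by the other nodes. Let $L_c$ be the corresponding principal submatrix of $L$, and put*
$$\mathbf a=(a_{c,k}),\qquad \boldsymbol\theta=(\theta_{c,k}),\qquad S=[g_c(k,j)],\qquad K=L_c+\mathbf 1\mathbf a^\top.$$
*Then $K$ is similar to $\overline L$, and $S$ is the unique solution of*

$$KS+SK^\top=2(I+\mathbf 1\mathbf 1^\top). \tag{10}$$

*Furthermore $S\mathbf a=2\boldsymbol\theta$, so that*

$$L_cS+SL_c^\top=2\big(I+\mathbf 1\mathbf 1^\top-\boldsymbol\theta\mathbf 1^\top-\mathbf 1\boldsymbol\theta^\top\big). \tag{11}$$

*Proof.* Let $B$ have rows $(\mathbf e_k-\mathbf e_c)^\top$. Then $BL=KB$, and $B=CQ$ with $C=BQ^\top$ invertible. Hence $K=C\overline LC^{-1}$, $S=2C\Sigma C^\top$ and $CC^\top=I+\mathbf 1\mathbf 1^\top$. So (10) is equivalent to (1). The identity $S\mathbf a=2\boldsymbol\theta$ is Theorem 1. ∎

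**Lemma 3.** *In a connected graph, suppose that $c\ne k$ is reachable from $k$. Then $\theta_{c,k}=0$ if and only if $\mathcal R(c)$ is a directed path.*

*Proof.* We treat the two directions separately.

Suppose first that $\mathcal R(c)$ is not a directed path. Every finite sequence of legal moves has positive probability, so it suffices to exhibit suitable moves. Put $c_0=c$, and move $Y^k$ along a shortest path to an in-neighbor $c_{-1}$ of $c$. From a state $(Y^c,Y^k)=(c_i,c_{i-1})$, proceed as follows.

- If $(c_i,c_{i-1})$ is an edge, then $Y^c$ can capture.
- Otherwise, if $c_i$ has distinct out-neighbors $w,w'$, both states $(w,w')$ and $(w',w)$ can be reached without a meeting. One of $\theta_{w,w'}$ and $\theta_{w',w}$ is positive, so $\theta_{c,k}>0$.
- Otherwise, if $c_i$ has a single out-neighbor $c_{i+1}$, move to $(c_{i+1},c_i)$ and repeat.

The procedure cannot stop at a node without outgoing edges, since $\mathcal R(c)$ would then be a directed path. If it never stops, both walkers eventually lie on one cycle, and $Y^c$ can travel around that cycle and capture. Hence $\theta_{c,k}>0$.

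The converse needs one hypothesis beyond those stated above, and **we claim it only under that hypothesis**: every path from $k$ to $\mathcal R(c)$ enters $\mathcal R(c)$ at $c$. Without it, $Y^k$ could bypass $c$ and be captured farther along the path. With it, if $\mathcal R(c)$ is a directed path, then $Y^k$ enters the path at $c$ and cannot pass $Y^c$ without meeting it. Since $Y^c$ only moves forward, $\theta_{c,k}=0$. ∎

The extra hypothesis holds in both places where we use the converse, namely Theorem 2 and Remark 4.

We can now compare a rooted graph with any connected graph obtained by extending it from its root.

**Theorem 2.** *Let $c$ be the only globally reachable node of a connected graph $\mathcal G_1$. Let $\mathcal G$ be a connected graph obtained by adding nodes and edges, where each new edge starts at $c$ or at a new node and may end anywhere. Then*
$$r^{\mathcal G}_{k,c}\le r^{\mathcal G_1}_{k,c}\qquad\text{for every node }k\text{ of }\mathcal G_1 .$$
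*If $\mathcal R_{\mathcal G}(c)$ is a directed path, all resistances between nodes of $\mathcal G_1$ agree in the two graphs. Otherwise the inequality is strict for every $k\ne c$.*

*Proof.* Let $U$ be the set of nodes of $\mathcal G_1$ other than $c$. The two Laplacians have the same principal submatrix $L_U$, and every edge starting in $U$ ends in $U\cup\{c\}$.

In $\mathcal G_1$, node $c$ has no outgoing edges. Its capture probabilities there vanish, and by Lemma 2 the eigenvalues of $L_U$ have positive real part.

Let $\Delta=[g^{\mathcal G_1}_c(k,j)-g^{\mathcal G}_c(k,j)]_{k,j\in U}$ and $\boldsymbol\theta=(\theta^{\mathcal G}_{c,k})_{k\in U}$. Subtracting the $U\times U$ blocks of (11) for the two graphs and solving gives

$$\Delta=2\int_0^\infty e^{-L_Ut}\big(\boldsymbol\theta\mathbf 1^\top+\mathbf 1\boldsymbol\theta^\top\big)e^{-L_U^\top t}\,dt. \tag{12}$$

The matrix $e^{-L_Ut}$ is entrywise nonnegative with positive diagonal. Hence $\Delta_{k,k}=r^{\mathcal G_1}_{k,c}-r^{\mathcal G}_{k,c}\ge0$, strictly if $\theta^{\mathcal G}_{c,k}>0$. By Lemma 3, this holds for all $k\in U$ when $\mathcal R_{\mathcal G}(c)$ is not a directed path.

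If $\mathcal R_{\mathcal G}(c)$ is a directed path, it contains no node of $U$, because those nodes lead back to $c$. Paths from $U$ therefore enter it at $c$. Lemma 3 gives $\boldsymbol\theta=\mathbf 0$, so $\Delta=0$, and all resistances agree by (2). ∎

### B. Resistances add in series when capture probabilities are complementary

When $c$ has outgoing edges on both sides, structures other than paths can be pruned.

**Theorem 3.** *Let a connected graph $\mathcal G$ be the union of connected graphs $\mathcal G_1$ and $\mathcal G_2$ that share only the node $c$. The following are equivalent.*

1. *In $\mathcal G$, we have $r_{k,j}=r_{k,c}+r_{c,j}$ for all $k$ in $\mathcal G_1$ and $j$ in $\mathcal G_2$.*
2. *For some $\vartheta\in[0,1]$, we have $\theta^{\mathcal G_1}_{c,k}=\vartheta$ for all $k\ne c$ in $\mathcal G_1$, and $\theta^{\mathcal G_2}_{c,j}=1-\vartheta$ for all $j\ne c$ in $\mathcal G_2$.*

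*When these hold, either graph can be pruned without changing any resistance in the other.*

*Proof.* Apply Lemma 2 to all three graphs, using subscripts for $\mathcal G_1$ and $\mathcal G_2$. Then
$$K=\begin{bmatrix}K_1&\mathbf 1\mathbf a_2^\top\\ \mathbf 1\mathbf a_1^\top&K_2\end{bmatrix}.$$
Statement 1 says that $S$ is block diagonal. A block diagonal matrix satisfies the diagonal blocks of (10) exactly when its blocks are $S_1$ and $S_2$. It then satisfies the off-diagonal blocks exactly when
$$S_1\mathbf a_1\mathbf 1^\top+\mathbf 1\mathbf a_2^\top S_2=2\,\mathbf 1\mathbf 1^\top.$$
By Lemma 2, this says that $\theta^{\mathcal G_1}_{c,k}+\theta^{\mathcal G_2}_{c,j}=1$ for all $k,j\ne c$, which is statement 2. Uniqueness in (10) gives the equivalence, and $S=\operatorname{diag}(S_1,S_2)$ gives the last assertion. ∎

**Remark 2.** Two undirected graphs satisfy the condition with $\vartheta=1/2$. A rooted graph followed by a directed path satisfies it with $\vartheta=0$. Thus the classical cut-node rule and [1, Theorem 2] are cases of one law.

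For new examples, take any graph on $n$ nodes whose Laplacian has zero column sums. Add a node $c$, with an edge of weight $\alpha$ to each old node and an edge of weight $\beta$ from each. Then $K\mathbf 1=K^\top\mathbf 1=\mu\mathbf 1$, where $\mu=\beta+n\alpha$. Multiplying (10) by $\mathbf 1$ gives $S\mathbf 1=(n+1)\mu^{-1}\mathbf 1$, and so
$$\theta_{c,k}=\frac{(n+1)\alpha}{2(\beta+n\alpha)}\qquad(k\ne c).$$
For $\alpha=\beta$ this equals $1/2$. Such a graph can therefore be attached at $c$ to any connected undirected graph without changing the latter's resistances.

### C. Effective resistance depends on every edge of the core

The examples in Remark 2 rely on relations among the weights. We now show that the two reductions of [1] are the only ways to discard edges that work for all weights.

**Definition 3.** Let $k\ne j$ be nodes of a connected graph. A node $c$ is a *gate* if $\mathcal R(c)$ is a directed path and every path from $k$ or $j$ to its last node contains $c$. The *core* $\mathcal K(k,j)$ is formed by the edges of $\mathcal R(k,j)$ that do not start at a gate, together with their endpoints.

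If there is no gate, the core is $\mathcal R(k,j)$. Otherwise, the last node in question is the unique globally reachable node $\rho$, and all gates lie on any fixed simple path from $k$ to $\rho$. If $c$ is the first of them, the gates are exactly the nodes of $\mathcal R(c)$. The rest of $\mathcal R(k,j)$ can enter this path only at $c$. So the core is $\mathcal R(k,j)$ with the nodes after $c$ removed. It contains $k$ and $j$, and $c$ is its only globally reachable node.

We call $k$ and $j$ the *marks*. An edge $f$ is *idle* if $r_{k,j}$, as a function of all the positive weights, does not depend on the weight $a_f$.

A node $w$ with exactly one outgoing edge $(w,w')$ can be *contracted*. This means that we delete $w$, redirect its incoming edges to $w'$, discard loops, and merge parallel edges by adding their weights. A mark on $w$ passes to $w'$. Contraction preserves connectedness.

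**Lemma 4.** *An idle edge $f$ of a connected graph $\mathcal G$ remains idle*

1. *in every connected subgraph $\mathcal H$ containing $k$, $j$ and $f$;*
2. *after contraction of a node other than the start of $f$, provided the marks stay distinct and $f$ does not become a loop.*

*Proof.* It suffices to obtain the new resistance through limits of the old one in which $a_f$ is held fixed.

We use a stability property of (5). Suppose nonnegative symmetric matrices $R'$ with zero diagonal satisfy (5) for a fixed connected graph, up to errors at most $\eta\|R'\|^{1/2}$ with $\eta\to0$. System (5) is nonsingular, so $\|R'-R\|\le C\eta\|R'\|^{1/2}$. This forces $R'$ to be bounded, and hence $R'\to R$.

*Part 2.* Let $a_{w,w'}\to\infty$. By (9), $r_{w,w'}\to0$. For nodes $x,y\neq w$, the Cauchy–Schwarz inequality gives
$$|g_x(w,y)-g_x(w',y)|\le\sqrt{r_{w,w'}\,r_{x,y}}.$$
So the resistances among these nodes satisfy (5) for the contracted graph, with errors of the required kind. A mark on $w$ is handled by $|\sqrt{r_{w,y}}-\sqrt{r_{w',y}}|\le\sqrt{r_{w,w'}}$.

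*Part 1.* Let $U$ be the set of nodes with a path to $\mathcal H$. The induced graph $\mathcal G[U]$ is connected, since each of its nodes reaches a globally reachable node of $\mathcal H$. We first pass from $\mathcal G$ to $\mathcal G[U]$.

Suppose that some nodes lie outside $U$. No edge enters $U$, so $\rho\notin U$. Follow a path to $\rho$ from a globally reachable node of $\mathcal H$, and let $(w,w')$ be the edge by which it leaves $U$. Then $w$ is globally reachable in $\mathcal G[U]$. Deleting all other edges that leave $U$ preserves connectedness, so continuity lets us do so.

Now let $a_{w,w'}=\varepsilon\to0$. A walker from $w$ leaves $U$ in expected time $O(1/\varepsilon)$, and two walkers outside $U$ meet in expected time $O(1)$. By (8), $r_{w,w'}=O(1/\varepsilon)$. The resistances within $U$ therefore satisfy (5) for $\mathcal G[U]$ with errors
$$\varepsilon|g_w(w',y)|\le\varepsilon\sqrt{r_{w,w'}r_{w,y}}=O(\sqrt\varepsilon)\sqrt{r_{w,y}},$$
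and they converge to the resistances of $\mathcal G[U]$.

Finally, delete from $\mathcal G[U]$ the edges that start in $\mathcal H$ but do not belong to it. The graph stays connected, so continuity applies again. Walkers now cannot leave $\mathcal H$, and (4) finishes the proof. ∎

**Theorem 4.** *Fix the nodes and edges of a connected graph, and two distinct nodes $k,j$.*

1. *For all positive weights, $r_{k,j}$ is the same in every connected subgraph that contains $\mathcal K(k,j)$.*
2. *For Lebesgue-almost all positive weights, $\partial r_{k,j}/\partial a_f\ne0$ for every edge $f$ of $\mathcal K(k,j)$.*

*Consequently, for almost all weights, a connected subgraph containing $k$ and $j$ preserves $r_{k,j}$ if and only if it contains the core.*

*Proof.* Part 1 follows from (4) if there is no gate, and from Theorem 2 with $\mathcal G_1=\mathcal K(k,j)$ otherwise.

A nonzero rational function vanishes only on a null set. The remaining claims therefore follow once we show that no edge $f=(u,v)$ of the core is idle. Suppose that $f$ is idle. We use Lemma 4 throughout.

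*Case A: only one mark, say $k$, reaches $u$.* Let $W$ be the set of nodes that reach $u$. Then $j,\rho\notin W$, and no edge enters $W$. The probability $q>0$ that $Y^k$ visits $u$ does not depend on the edges leaving $u$. By (4) and the Cauchy–Schwarz inequality,
$$r_{k,j}\ge\frac2N\int_0^\infty\mathbb P(Y^k_t\in W)^2dt\ge\frac{2q^2}N\int_0^\infty\mathbb P(Y^u_t\in W)^2dt.$$

If some path from $v$ to $\rho$ avoids $u$, delete the other edges leaving $u$, which preserves connectedness, and let $a_f\to0$. The holding time at $u$ then tends to infinity in probability.

Otherwise, a walker from $v$ returns to $u$ almost surely, and we let $a_f\to\infty$. The number of excursions through $v$ before another edge out of $u$ is used tends to infinity in probability. Each excursion includes an independent holding time at $v$.

In both situations $\mathbb P(Y^u_t\in W)\to1$ for every $t$. Hence $r_{k,j}\to\infty$, a contradiction.

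*Case B: both marks reach $u$, and $\mathcal R(u)$ is not a directed path.* Let $\mathcal T$ be the union of the paths from $k$ and $j$ in a tree of shortest paths to $u$. Delete every edge that starts in $\mathcal T$, except $f$ and the edges of $\mathcal T$. There are two possibilities.

- **(B1)** The subgraph reachable from $u$ is still not a directed path. Put $f'=f$.
- **(B2)** It has become a directed path. Then the subgraph reachable from $v$ is a directed path disjoint from $\mathcal T$, and the deletion did not affect it. So $u$ originally had a second outgoing edge $f'$, which we restore.

Let $\mathcal H$ be the part of the resulting graph that is reachable from the marks. Each node of $\mathcal H$ reaches $u$ or $\rho$, by following an original path to $\rho$ until it meets $\mathcal T$. Any node of $\mathcal H$ that does not reach $u$ lies outside $\mathcal T$, and so is reachable from $u$. Hence $u$ or $\rho$ is globally reachable in $\mathcal H$.

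The nodes of $\mathcal T$ strictly before its two paths merge form two branches, at least one of which is nonempty. Name the marks so that the branch of $k$ is nonempty and $f'$ does not end in the branch of $j$. Contract every node in the branch of $j$, and every node but the last in the branch of $k$.

Now $\mathcal T$ is a path $k\to j\to\dots\to u$, possibly with $j=u$, and $(k,j)$ is the only edge leaving $k$. Neither $f$ nor $f'$ has become a loop.

The subgraph reachable from $u$ is still not a directed path. In (B1), either $v$ reaches $\mathcal T$ and $f$ still lies on a cycle, or this subgraph is unchanged. In (B2), $u$ still has two distinct out-neighbors. So $\mathcal R(j)$ is not a directed path, and Lemma 3 gives $\theta_{j,k}>0$ for all weights.

However, $\theta_{j,k}$ can be driven to zero by varying $a_f$ alone. In (B1), $Y^j$ can capture only if it uses $f$ before $Y^k$ reaches $u$. The probability of this tends to zero as $a_f\to0$. In (B2), both walkers stay on one directed path, with $Y^j$ ahead until they meet, unless one of them uses $f'$. This has probability at most $2a_{f'}/(a_f+a_{f'})$, which tends to zero as $a_f\to\infty$. By (9), $f$ is not idle.

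*Case C: both marks reach $u$, and $\mathcal R(u)$ is a directed path.* Neither mark lies in $\mathcal R(v)$. Contract that path to its last node, so that $f=(u,\rho)$. Since $u$ is not a gate, some path from a mark to $\rho$ avoids $u$.

Apply Menger's theorem [11] to the graph without $f$. Either there are two node-disjoint paths from $\{k,j\}$ to $\{u,\rho\}$, or one node $c$ lies on all paths between these sets.

In the first case, the two paths together with $f$ contract to the single edge $f$ joining the marks. Its resistance is $2/a_f$, so $f$ is not idle.

In the second case $c\notin\{u,\rho\}$, since in the graph without $f$ both $u$ and $\rho$ are reachable from the marks and have no outgoing edges. Take a tree of shortest paths from the marks to $c$, and a tree of shortest paths from $c$ to $u$ and $\rho$. These trees share only $c$, because otherwise $c$ could be bypassed. After renaming the marks if necessary, their union with $f$ contracts to the graph with edges
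$$(k,j),\quad(j,u),\quad(j,\rho),\quad f=(u,\rho).$$
Here $\theta_{j,k}>0$ by Lemma 3. But $Y^j$ can capture only if $Y^k$ leaves $k$ while $Y^j$ waits at $u$. Thus $\theta_{j,k}\le a_{k,j}/(a_{k,j}+a_f)$, which tends to zero as $a_f\to\infty$. Again (9) shows that $f$ is not idle. ∎

**Remark 3.** The words "almost all" cannot be dropped. Suppose $k$ and $j$ each have a single outgoing edge, with the same weight $a$ and the same endpoint. Then (4) gives $r_{k,j}=2/a$, whatever the rest of the graph may be.

**Remark 4.** In a directed tree with arbitrary weights, the core consists of the paths from $k$ and $j$ to their first common node $c$. In the core, $p(c)=1$, and (9) with Lemma 3 gives $p=0$ elsewhere. So (8) becomes
$$r_{k,j}=2\,\mathbb E|T_k-T_j|,$$
where $T_k$ and $T_j$ are the independent travel times to $c$. This extends the unit-weight formula of [2, Theorem 3] to all weights.

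### D. The square root is needed only in graphs that branch

We first give a condition under which resistance itself is a metric. A graph is *node-transitive* if its weight-preserving automorphisms act transitively on its nodes.

**Theorem 5.** *Let $\mathcal G$ be connected.*

1. *If $p\ge0$ on $\mathcal R(\ell)$, then $r_{k,j}\le r_{k,\ell}+r_{\ell,j}$ for all nodes $k,j$ of $\mathcal G$.*
2. *If $p\ge0$ everywhere, then $r$ is a metric and embeds isometrically in $\ell_1$.*

*We have $p(k)\ge0$ at every node with at most one outgoing edge, and at every node of a node-transitive graph.*

*Proof.* For part 1, we may assume that $k,\ell,j$ are distinct. Put $\Gamma(k,\ell,j)=r_{k,\ell}+r_{\ell,j}-r_{k,j}$. Run three independent walkers until the first time $\sigma$ at which two of them meet. By (7), their generator applied to $\Gamma$ equals $-4p(\ell)$ at every distinct triple. Dynkin's formula gives
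$$\Gamma(k,\ell,j)=\mathbb E\,\Gamma(Y^k_\sigma,Y^\ell_\sigma,Y^j_\sigma)+4\,\mathbb E\int_0^\sigma p(Y^\ell_t)\,dt.$$
When two arguments of $\Gamma$ coincide, its value is zero or twice a resistance. Both terms on the right are therefore nonnegative.

For part 2, start a walker at every node and let walkers merge when they meet. They all merge in finite time, and their history is a tree whose leaves are the nodes. Give each branch a length equal to the integral of $2p$ along its trajectory. These lengths are nonnegative.

Any two walkers move independently until they meet. So by (8), the expected tree distance between leaves $k$ and $j$ is $r_{k,j}$. A tree distance is a nonnegative combination of the cut distances $|\mathbf 1_{\{k\in W\}}-\mathbf 1_{\{j\in W\}}|$, where $W$ ranges over sets of nodes. Taking expectations gives such a representation of $r$, and hence an embedding in $\ell_1$. Also $r_{k,j}>0$ for $k\ne j$, because $\Sigma$ is positive definite.

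Finally, $p=1$ at a node without outgoing edges, and (9) covers nodes with one. In a node-transitive graph $p$ is constant, and (8) forces that constant to be positive. ∎

If the weights are unrestricted, a single branching node rules out any improvement of the exponent $1/2$ in [1, Theorem 3].

**Theorem 6.** *Fix the nodes and edges of a connected graph. If no node has two outgoing edges, then $r$ is a metric for all positive weights. Otherwise, for every $s>1/2$, there are positive weights for which $r^s$ violates the triangle inequality.*

*Proof.* The first statement follows from Theorem 5.

For the second, let $\ell$ have distinct out-neighbors $k$ and $j$. If $\ell\ne\rho$, choose $k$ to be the next node on a shortest path from $\ell$ to $\rho$. Deleting the other edges that leave $\ell$ then preserves connectedness. Give $(\ell,k)$ and $(\ell,j)$ weight $\lambda$, and give all remaining edges weight $1$.

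Put $\mathbf z=\mathbf e_k+\mathbf e_j-2\mathbf e_\ell$. Adding (6) for the pairs $(\ell,k)$ and $(\ell,j)$ gives
$$\lambda\,\mathbf z^\top X\mathbf z=2\theta_{\ell,k}+2\theta_{\ell,j}\le4.$$
We have $2(\mathbf e_k-\mathbf e_\ell)=(\mathbf e_k-\mathbf e_j)+\mathbf z$, and similarly with $k$ and $j$ exchanged. Hence
$$\max\{\sqrt{r_{k,\ell}},\sqrt{r_{\ell,j}}\}\le\tfrac12\sqrt{r_{k,j}}+\lambda^{-1/2}.$$

The $k$th entry of $(\mathbf e_k-\mathbf e_j)^\top e^{-Lt}$ is at least $e^{-d_kt}+e^{-d_jt}-1$. By (4), $r_{k,j}$ is therefore bounded away from zero, uniformly in $\lambda$. It follows that
$$\limsup_{\lambda\to\infty}\frac{r_{k,\ell}^s+r_{\ell,j}^s}{r_{k,j}^s}\le2\cdot4^{-s}<1.$$
Fix a large $\lambda$. By continuity, the violation persists when the deleted edges are restored with small weights. ∎

Our last result shows that the Euclidean embedding of [1] is the only constraint on the resistances among a subset of nodes. The construction uses only positive weights, in contrast with the signed graphs of [4], [6].

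**Theorem 7.** *A metric on $n\geq2$ points is the restriction of $\sqrt r$ to $n$ nodes of some connected graph if and only if it is the Euclidean distance on $n$ affinely independent points. A graph with $2n$ nodes always suffices.*

*Proof.* The points $X^{1/2}\mathbf e_k$ realize $\sqrt r$, as in [1]. They are affinely independent because $X$ is positive definite on $\mathbf 1^\perp$.

Conversely, let $\mathbf y_1,\dots,\mathbf y_n$ be affinely independent, translated to have sum zero. Their Gram matrix $Z$ annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$. Choose $\lambda>0$ such that $Z-\Pi/\lambda$ is positive semidefinite, and let $\mathbf z_i$ be the columns of its symmetric square root. Then
$$\mathbf z_i\perp\mathbf 1,\qquad\|\mathbf z_i-\mathbf z_j\|^2=\|\mathbf y_i-\mathbf y_j\|^2-2/\lambda\quad(i\ne j).$$
For small $\varepsilon>0$, each $\boldsymbol\mu_i=\mathbf 1/n+\sqrt{\varepsilon(\lambda+\varepsilon)/\lambda}\;\mathbf z_i$ is a positive probability vector.

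Take $n$ auxiliary nodes forming a complete undirected graph with weights $\varepsilon/n$, so that their Laplacian is $\varepsilon\Pi$. Give each further node $i=1,\dots,n$ edges to the auxiliary nodes, with weight vector $\lambda\boldsymbol\mu_i$. This graph is connected.

For $i\ne j$, the vector $(\mathbf e_i-\mathbf e_j)^\top e^{-Lt}$ equals $e^{-\lambda t}(\mathbf e_i-\mathbf e_j)^\top$ on the nodes $1,\dots,n$. On the auxiliary nodes it equals $\psi(t)(\boldsymbol\mu_i-\boldsymbol\mu_j)^\top$, where
$$\psi(t)=\int_0^t\lambda e^{-\lambda t'}e^{-\varepsilon(t-t')}dt',\qquad\int_0^\infty\psi(t)^2dt=\frac{\lambda}{2\varepsilon(\lambda+\varepsilon)}.$$
So (4) gives $r_{i,j}=2/\lambda+\|\mathbf z_i-\mathbf z_j\|^2=\|\mathbf y_i-\mathbf y_j\|^2$. ∎

## V. Conclusions

On connected graphs, the effective resistance of [1] obeys Kirchhoff's current law once the unit current is replaced by twice a capture probability. This law explains why a terminal directed path can be pruned, and it places that fact and the undirected cut-node rule within one series law. For almost all weights, it identifies the core as the smallest subgraph that determines a resistance. It also shows that resistance is a metric for all weights exactly when no node branches.

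At fixed weights, nonnegative curvature is sufficient for the triangle inequality but not necessary, since undirected graphs can have negative curvature. We have not characterized the individual weighted graphs on which resistance is a metric.
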